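\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.7]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\bf\Large A short convergence proof for SGD-type methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Xiao and Yang for vanilla, momentum and Nesterov SGD with an $L$-smooth objective. After a linear change of variables, all three methods satisfy the same descent condition, with either bounded or vanishing damping, and one lemma gives all the conclusions. For the finite-sum sampling problem posed by Xiao and Yang, we prove every assertion at full strength. For abstract noise with only two moments, we show that one assertion is false, prove it under a sixth moment bound, and prove the others unchanged. Their results on convex and time averaged SGD are included.
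\end{abstract}

\section{Introduction}

We consider stochastic gradient descent (SGD) and its momentum variants for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x),\qquad f=\frac1S\sum_{i=1}^S f_i .
\end{equation}
Here $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz, and $f^*=\inf f$ is finite. The learning rates $\alpha_k>0$ are deterministic, with
\begin{equation}\label{eq:steps}
\alpha_k\to0,\qquad \sum_k\alpha_k=\infty .
\end{equation}
Following Xiao and Yang \cite{XY}, we study
\begin{itemize}
\item vanilla SGD (vSGD),
\begin{equation}\label{eq:vsgd}
x_k=x_{k-1}-\alpha_k\big(\nabla f(x_{k-1})-\xi_k\big);
\end{equation}
\item momentum SGD (mSGD) and Nesterov accelerated SGD (NaSGD), with deterministic damping $\mu_k>0$,
\begin{equation}\label{eq:msgd}
x_k=x_{k-1}+\alpha_kv_k,\qquad
v_k=(1-\mu_k\alpha_k)v_{k-1}-\alpha_k\big(\nabla f(y_{k-1})-\xi_k\big),
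\end{equation}
where $y_{k-1}=x_{k-1}$ for mSGD and $y_{k-1}=x_{k-1}+\alpha_k(1-\mu_k\alpha_k)v_{k-1}$ for NaSGD.
\end{itemize}
The last point is written in \cite{XY} as $x_{k-1}+\beta_k(x_{k-1}-x_{k-2})$, with $\beta_k=(1-\mu_k\alpha_k)\alpha_k/\alpha_{k-1}$. Let $\F_k$ be generated by the initial data and $\xi_1,\dots,\xi_k$, and put $\E_k=\E[\,\cdot\mid\F_k]$. We assume $\E|f(x_0)|<\infty$, $\E\|v_0\|^2<\infty$ (implicit in \cite{XY}), and
\begin{equation}\label{eq:noise}
\E_{k-1}\xi_k=0,\qquad \E_{k-1}\|\xi_k\|^2\le M+V\|\nabla f(x_{k-1})\|^2 .
\end{equation}
These assumptions are in force throughout.

The main theorem of \cite{XY}, stated there method by method, has three parts:
\begin{itemize}
\item[(a)] $\liminf_n\E\|\nabla f(x_n)\|^2=0$;
\item[(b)] $\E\|\nabla f(x_n)\|^2\to0$ if $\sum_k\alpha_k^2<\infty$;
\item[(c)] $\E f(x_n)\to f^*$ if $f$ is convex and there are $K_0,\delta>0$ such that
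\begin{equation}\label{eq:gap}
(f(x)-f^*)^2\le K_0\|\nabla f(x)\|^2\quad\text{whenever }\|\nabla f(x)\|^2\le\delta .
\end{equation}
\end{itemize}
For (c), and only there, we also use
\begin{equation}\label{eq:six}
\E_{k-1}\|\xi_k\|^6\le C\big(1+\|\nabla f(x_{k-1})\|^2\big)^3 .
\end{equation}
\emph{This is automatic when the noise comes from uniform sampling in \eqref{eq:problem}.} Given the past, each possible value of $\xi_k$ then has probability at least $1/S$. Hence $\|\xi_k\|^2\le S\,\E_{k-1}\|\xi_k\|^2$, and \eqref{eq:noise} implies \eqref{eq:six}. For mini-batches of size $m$, replace $S$ by $S^m$. If \cite{XY} is read as allowing arbitrary noise subject only to \eqref{eq:noise}, then (c) is false, as Theorem~\ref{thm:counter} shows.

Results of type (b) have a long history. Bertsekas and Tsitsiklis \cite{BT} proved the almost sure version for vSGD, and Orabona \cite{Orabona} shortened their argument. Bottou, Curtis and Nocedal \cite{BCN} obtained convergence in expectation under an extra condition involving the Hessian. Li and Milzarek \cite{LM} removed that condition. Like \cite{XY}, they derive a contradiction from infinitely many crossings between two levels.

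For momentum methods, \cite{XY} adds a cross term $\langle v,\nabla f(x)\rangle$ to the energy, as do Gadat, Panloup and Saadane \cite{GPS}. Another known device is to evaluate $f$ at a shifted iterate \cite{Yan}. The closest arguments to ours are those of Liu and Yuan \cite{LY}, who add a multiple of $\|v\|^2$ to the shifted value, and of Vidyasagar \cite{Vid}, who lets the shift vary in time. They choose the shift to cancel the momentum, and their momentum factor is bounded away from $1$. In \eqref{eq:msgd} that factor tends to $1$.

Our simplifications are the following.
\begin{itemize}
\item \textit{Convergence of vSGD.} Part (b) needs no crossing argument, because $(\E\|\nabla f(x_k)\|^2)^{3/2}$ has summable increments. This is a discrete form of a device of Tao \cite{Tao} for Barb\u{a}lat's lemma; see also \cite{FW}. Part (c) follows by telescoping one explicit function, without convexity.
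\item \textit{Convergence of mSGD and NaSGD.} We use the ordinary energy in the coordinates $(x+\eps v,v)$, with $\eps$ \emph{small}. One first-order computation then replaces the three Lyapunov analyses of \cite{XY}, and several of their hypotheses become unnecessary.
\item \textit{Convex problems.} A single inequality handles both the last iterate and the time average. We apply it with an earlier iterate as the comparison point, an idea taken from Shamir and Zhang \cite{SZ}. Quantitative last-iterate bounds can be found in \cite{LZ}.
\end{itemize}

Sections \ref{sec:v}, \ref{sec:m} and \ref{sec:a} treat vSGD, the momentum methods and the time average. No result of the cited papers is used in the proofs. We normalize $f^*=0$, and $C$ denotes a deterministic constant that is independent of the time indices and may change from line to line.

\section{Convergence for vSGD}\label{sec:v}

If $H\ge0$ has an $L'$-Lipschitz gradient, then
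\begin{equation}\label{eq:smooth}
|H(z+h)-H(z)-\langle\nabla H(z),h\rangle|\le\tfrac{L'}2\|h\|^2,
\qquad \|\nabla H(z)\|^2\le 2L'H(z).
\end{equation}
The second inequality follows from the first with $h=-\nabla H(z)/L'$. The next lemma serves for all three methods. Its hypothesis \eqref{eq:angle} is a pseudo-gradient condition in the sense of Polyak and Tsypkin \cite{PT}.

\begin{lemma}\label{lem:main}
Let $H:\R^N\to[0,\infty)$ have a Lipschitz gradient and let $(z_k)$ be adapted. Put $H_k=H(z_k)$, $Q_k=\|\nabla H(z_k)\|^2$ and $\zeta_k=z_k-z_{k-1}$. Let $\gamma_k>0$ be deterministic, with $\gamma_k\to0$, $\sum_k\gamma_k=\infty$ and $\alpha_k^2=o(\gamma_k)$. Suppose that $\E H_0<\infty$ and
\begin{align}
\E_{k-1}\|\zeta_k\|^2&\le C\alpha_k^2(1+Q_{k-1})&&\text{for all }k,\label{eq:size}\\
\langle\nabla H(z_{k-1}),\E_{k-1}\zeta_k\rangle&\le-2\gamma_kQ_{k-1}&&\text{for all large }k.\label{eq:angle}
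\end{align}
Then the following hold.
\begin{itemize}
\item[(a)] $\liminf_k\E Q_k=0$.
\item[(b)] If $\sum_k\alpha_k^2<\infty$ and $\alpha_k\le C\gamma_k$, then $\E Q_k\to0$.
\item[(c)] If $\E_{k-1}\|\zeta_k\|^6\le C\alpha_k^6(1+Q_{k-1})^3$, and $\|\nabla H\|$ is bounded away from zero on $\{H\ge\eta\}$ for each $\eta>0$, then $\E H_k\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:smooth}, \eqref{eq:size} and induction, all $H_k$ and $Q_k$ are integrable. Using also \eqref{eq:angle} and $\alpha_k^2=o(\gamma_k)$, we get, for large $k$,
\begin{equation}\label{eq:descent}
\E_{k-1}H_k\le H_{k-1}-\gamma_kQ_{k-1}+C\alpha_k^2 .
\end{equation}

(a) If $\E Q_k\ge2\eta>0$ for all large $k$, then eventually $\E H_k\le\E H_{k-1}-\eta\gamma_k$. This is impossible, since $H\ge0$.

(b) Let $b_k=(\E Q_k)^{1/2}$. Summing \eqref{eq:descent} shows that $\sum_k\alpha_kb_{k-1}^2<\infty$ and that $\E H_k$, hence $b_k$, is bounded. The triangle inequality in $L^2$ gives $|b_k-b_{k-1}|\le C(\E\|\zeta_k\|^2)^{1/2}\le C\alpha_k$. Therefore
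\[
\sum_k|b_k^3-b_{k-1}^3|\le C\sum_k\alpha_k(b_{k-1}^2+\alpha_k^2)<\infty .
\]
So $b_k$ converges, and its limit is zero by (a).

(c) For $w>0$ and $s\ge0$, let $\Phi(w,s)=w^3/(w+s)^2$ and $r=w/(w+s)$. Then $\partial_s\Phi=-2r^3$. For $w'=w+\Delta>0$, direct expansion gives
\begin{equation}\label{eq:phi}
\begin{split}
\Phi(w',s)-\Phi(w,s)-r^2(3-2r)\Delta
&=\frac{\Delta^2}{(w+s)^2}\Big(\frac{w's^2}{(w'+s)^2}+\frac{2ws^2}{(w+s)(w'+s)}\Big)\\
&\le\frac{\Delta^2(w'+2w)}{(w+s)^2}
=r^2\Big(\frac{3\Delta^2}{w}+\frac{\Delta^3}{w^2}\Big).
\end{split}
\end{equation}
Fix $\eta>0$, on which constants may now depend. Choose $\theta>0$ with $\|\nabla H\|^2\ge6\theta$ on $\{H\ge\eta\}$. For a final time $n$, set
\[
s_k=\theta\sum_{k<j\le n}\gamma_j,\qquad \Phi_k=\Phi(H_k+\eta,s_k).
\]
Apply \eqref{eq:phi} with $w=H_{k-1}+\eta$, $\Delta=H_k-H_{k-1}$ and $s=s_k$, and write $Q=Q_{k-1}$. By \eqref{eq:smooth} and the sixth moment bound,
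\[
(\E_{k-1}|\Delta|^3)^{1/3}\le C\alpha_k(1+Q),\qquad 1+Q\le Cw .
\]
So the right side of \eqref{eq:phi} has conditional mean at most $Cr^2\alpha_k^2(1+Q)$. Also, $\Phi(w,s_k)-\Phi(w,s_{k-1})\le2r^2\theta\gamma_k$. Since $1\le3-2r\le3$, inequality \eqref{eq:descent} yields
\[
\E_{k-1}\Phi_k-\Phi_{k-1}
\le r^2\big[-\gamma_kQ+2\theta\gamma_k+C\alpha_k^2(1+Q)\big]
\le r^2\gamma_k(3\theta-Q/2)
\]
for $m<k\le n$, with $m$ independent of $n$. Enlarge $m$ so that $\theta\gamma_k\le\eta$ for $k>m$.

If $H_{k-1}\ge\eta$, the last bound is nonpositive. Otherwise $r\le2\eta/(2\eta+s_k)\le2\eta/(\eta+s)$ for every $s$ in $[s_k,s_{k-1}]$, an interval of length $\theta\gamma_k$. Summing over $k$,
\[
\E H_n+\eta=\E\Phi_n\le\E\Phi_m+\int_0^\infty\frac{12\eta^2}{(\eta+s)^2}\,ds=\E\Phi_m+12\eta .
\]
As $n\to\infty$ we have $s_m\to\infty$, while $\Phi_m\le H_m+\eta$. Thus $\E\Phi_m\to0$ by dominated convergence. Since $\eta$ is arbitrary, (c) follows.
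\end{proof}

\begin{remark}
Part (c) is related to the moment bounds of Pemantle and Rosenthal \cite{PR}, who decompose a path at its last visit to a sublevel set. The function $\Phi$ avoids that decomposition. Time-dependent test functions are a familiar tool in subgeometric ergodicity \cite{DFMS}.
\end{remark}

The following theorem covers \cite[Theorems 1 and 3]{XY}.

\begin{theorem}\label{thm:v}
For vSGD, $\liminf_n\E\|\nabla f(x_n)\|^2=0$. If $\sum_k\alpha_k^2<\infty$, then $\E\|\nabla f(x_n)\|^2\to0$. For any learning rates satisfying \eqref{eq:steps}, conditions \eqref{eq:gap} and \eqref{eq:six} imply $\E f(x_n)\to f^*$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:main} with $H=f$, $z_k=x_k$ and $\gamma_k=\alpha_k/2$. Under \eqref{eq:gap}, we have $\|\nabla f\|^2\ge\min(\delta,\eta^2/K_0)$ on $\{f\ge\eta\}$.
\end{proof}

We next consider convex $f$, without \eqref{eq:gap} or \eqref{eq:six}. Write
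\[
e_k=\E f(x_k),\qquad t_n=\sum_{k=1}^n\alpha_k,\qquad c_n=1+\sum_{k=1}^n\alpha_k^2 .
\]
Enlarging $C$ to cover the first few steps, we obtain from \eqref{eq:descent}
\begin{equation}\label{eq:e}
e_k\le e_{k-1}-\tfrac12\alpha_k\E\|\nabla f(x_{k-1})\|^2+C\alpha_k^2\qquad(k\ge1).
\end{equation}

\begin{lemma}\label{lem:convex}
If $f$ is convex, then vSGD satisfies
\[
\sum_{k=m+1}^n\alpha_k(e_{k-1}-e_m)\le Cc_n\quad(0\le m<n),
\qquad \frac1{t_n}\sum_{k=1}^n\alpha_ke_{k-1}\to0 .
\]
\end{lemma}

\begin{proof}
Summing \eqref{eq:e} gives $\sum_{k\le n}\alpha_k\E\|\nabla f(x_{k-1})\|^2\le Cc_n$, and hence $\sum_{k\le n}\E\|x_k-x_{k-1}\|^2\le Cc_n$. Let $y$ be $\F_m$-measurable, with $f(y)$ and $\|x_m-y\|^2$ integrable. Expand $\E\|x_k-y\|^2$, use $\langle\nabla f(x),x-y\rangle\ge f(x)-f(y)$, and sum to get
\[
2\sum_{k=m+1}^n\alpha_k\big(e_{k-1}-\E f(y)\big)\le\E\|x_m-y\|^2+Cc_n .
\]
The first claim is the case $y=x_m$. For the second, take $m=0$. Let $y$ be a fixed point $a$ on $\{\|x_0\|\le R\}$, and let $y=x_0$ elsewhere. Since $c_n/t_n\to0$, the upper limit of the averages is at most $\E f(y)$. This can be made arbitrarily small by the choice of $a$ and $R$.
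\end{proof}

We now obtain \cite[Theorem 2]{XY}, without requiring a minimizer.

\begin{theorem}\label{thm:convex}
If $f$ is convex and $\alpha_n\sum_{k=1}^n\alpha_k^2\to0$, then vSGD satisfies $\E f(x_n)\to f^*$.
\end{theorem}

\begin{proof}
Fix $\eta>0$. Let $m<n$ be the last index with $e_m\le\eta$, and let $l\le n$ be the last index with $e_{l-1}\le2\eta$. Lemma \ref{lem:convex} gives $\liminf_k e_k=0$. So these indices exist for large $n$, and $l>m\to\infty$ as $n\to\infty$.

In the first sum of that lemma, all terms are nonnegative, and those with $k>l$ exceed $\eta\alpha_k$. Hence $\eta(t_n-t_l)\le Cc_n$. With $\rho_l=\sup_{k>l}\alpha_kc_k\to0$,
\[
c_n-c_l\le\frac{\rho_l}{c_l}(t_n-t_l)\le\frac{C\rho_l}{\eta}\,\frac{c_n}{c_l}\le\frac{C\rho_l}{\eta}(1+c_n-c_l).
\]
Thus $c_n-c_l\to0$, and \eqref{eq:e} gives $e_n\le e_{l-1}+C(\alpha_l^2+c_n-c_l)\le2\eta+o(1)$.
\end{proof}

\begin{corollary}
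If $f$ is $\sigma$-strongly convex with minimizer $x^*$, then vSGD satisfies $\E\|x_n-x^*\|^2\to0$ under the standing assumptions alone.
\end{corollary}

\begin{proof}
Fix $\eta>0$. Since $\|\nabla f\|^2\ge2\sigma f$, inequality \eqref{eq:e} gives $e_k-\eta\le(1-\sigma\alpha_k)(e_{k-1}-\eta)$ for large $k$. So $\limsup_k e_k\le\eta$. Finally, $\sigma\|x-x^*\|^2\le2f(x)$.
\end{proof}

\section{Convergence of mSGD and NaSGD}\label{sec:m}

\subsection{Descent estimate for mSGD and NaSGD}

We allow either bounded damping,
\begin{equation}\label{eq:bounded}
0<\inf_k\mu_k\le\sup_k\mu_k<\infty,
\end{equation}
or vanishing damping,
\begin{equation}\label{eq:vanishing}
\mu_k\to0,\qquad \alpha_k/\mu_k\to0,\qquad \sum_k\alpha_k\mu_k=\infty,\qquad \mu_{k-1}-\mu_k=O(\alpha_k\mu_k).
\end{equation}
Set $\eps_k=\lambda\inf_j\mu_j$ in the first case and $\eps_k=\lambda\mu_k$ in the second, with $\eps_0=\eps_1$. The number $\lambda\in(0,1]$ is chosen below. In both cases,
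\begin{equation}\label{eq:eps}
\eps_k\le\lambda\mu_k,\qquad \alpha_k=o(\eps_k),\qquad \sum_k\alpha_k\eps_k=\infty,\qquad |\eps_k-\eps_{k-1}|\le C\alpha_k\eps_k,
\end{equation}
with $C$ independent of $\lambda$. Define
\[
u_k=x_k+\eps_kv_k,\qquad z_k=(u_k,v_k),\qquad H(u,v)=f(u)+\tfrac12\|v\|^2 .
\]
The gradient $\nabla H=(\nabla f(u),v)$ is Lipschitz.

\begin{lemma}\label{lem:shear}
For a suitable $\lambda$, conditions \eqref{eq:size} and \eqref{eq:angle} hold with $\gamma_k=\alpha_k\eps_k/4$. Under \eqref{eq:six}, so does the moment bound of Lemma \ref{lem:main}(c).
\end{lemma}

\begin{proof}
Drop the index $k$ from $\alpha_k,\mu_k,\eps_k$. Write $(u,v)=z_{k-1}$, $p=\nabla f(u)$ and $g=\nabla f(y_{k-1})$. Then \eqref{eq:msgd} becomes
\[
v_k-v=-\alpha(\mu v+g-\xi_k),\qquad
u_k-u=(\alpha+\eps-\eps_{k-1})v+(\alpha+\eps)(v_k-v).
\]
Both $x_{k-1}-u$ and $y_{k-1}-u$ are bounded multiples of $v$. Hence $\|\nabla f(x_{k-1})\|+\|g\|\le CQ_{k-1}^{1/2}$ and $\|\zeta_k\|\le C\alpha(Q_{k-1}^{1/2}+\|\xi_k\|)$. This gives both moment bounds.

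For $k$ so large that $\alpha\le\eps$, we have $y_{k-1}-u=O(\eps\|v\|)$, and so $g=p+O(\eps\|v\|)$. Therefore
\begin{align*}
\alpha^{-1}\E_{k-1}(u_k-u)&=v-(\alpha+\eps)p+O(\eps\|v\|),\\
\alpha^{-1}\E_{k-1}(v_k-v)&=-p-\mu v+O(\eps\|v\|),
\end{align*}
with implied constants independent of $\lambda$. Pair the first line with $p$ and the second with $v$. The terms $\pm\langle p,v\rangle$ cancel. For some $K$ independent of $\lambda$, we are left with
\begin{align*}
\alpha^{-1}\langle\nabla H(z_{k-1}),\E_{k-1}\zeta_k\rangle
&\le-\eps\|p\|^2-\mu\|v\|^2+K\eps\big(\|p\|\|v\|+\|v\|^2\big)\\
&\le-\frac\eps2\|p\|^2-\eps\Big(\frac1\lambda-K-\frac{K^2}2\Big)\|v\|^2 .
\end{align*}
For $\lambda=(1+K)^{-2}$, this is at most $-\eps Q_{k-1}/2$.
\end{proof}

\subsection{Convergence with bounded or vanishing damping}

The following theorem covers \cite[Theorems 4, 5 and 6]{XY}.

\begin{theorem}\label{thm:m}
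Consider mSGD or NaSGD under \eqref{eq:bounded} or \eqref{eq:vanishing}.
\begin{itemize}
\item[(a)] $\liminf_n\E\|\nabla f(x_n)\|^2=0$.
\item[(b)] If \eqref{eq:bounded} holds and $\sum_k\alpha_k^2<\infty$, then $\E\|\nabla f(x_n)\|^2\to0$.
\item[(c)] If \eqref{eq:gap} and \eqref{eq:six} hold, then $\E f(x_n)\to f^*$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:smooth}, $f(x+h)\le2f(x)+L\|h\|^2$. Thus $\E H_0<\infty$ and $f(x_k)\le CH_k$. Smoothness also gives $\|\nabla f(x_k)\|^2\le CQ_k$. If $H(u,v)\ge\eta$, then $f(u)\ge\eta/2$ or $\|v\|^2\ge\eta$. So \eqref{eq:gap} keeps $\|\nabla H\|$ away from zero on $\{H\ge\eta\}$. By \eqref{eq:eps} and Lemma \ref{lem:shear}, each assertion now follows from the corresponding part of Lemma~\ref{lem:main}.
\end{proof}

\begin{remark}
As in \cite{XY}, part (b) concerns bounded damping only. For NaSGD, \cite{XY} also requires that $\alpha_k/\alpha_{k-1}$ be bounded, and that either $f$ be convex or $L\limsup_k\beta_k<\inf_k\mu_k$. These conditions are not needed, nor are second derivatives of $f$. Vanishing damping is treated in \cite{XY} only for mSGD, and there $(\mu_{k-1}-\mu_k)/(\alpha_k\mu_k)$ is required to converge.
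\end{remark}

\subsection{Failure of convergence under two moments alone}

This subsection explains why (c) needs more than \eqref{eq:noise}. It is not used in the convergence proofs. The noise is modeled on the second example in \cite[Section 3]{PR}. Beretta, Cesari, Colomboni and Paudice \cite{BCCP} use the same mechanism for the projected subgradient method.

\begin{theorem}\label{thm:counter}
The convex, $1$-smooth function $f(x)=\sqrt{1+x^2}-1$ on $\R$ satisfies \eqref{eq:gap}. There are nonincreasing learning rates satisfying \eqref{eq:steps}, and independent centered $\xi_k$ of variance $1$, for which vSGD has $\limsup_n\E f(x_n)=\infty$. The same holds for mSGD and NaSGD, both with $\mu_k\equiv1$ and with a vanishing damping satisfying the hypotheses of \cite{XY}.
\end{theorem}

\begin{proof}
If $f'(x)^2\le1/2$, then $|x|\le1$ and $f(x)\le xf'(x)\le|f'(x)|$. This proves \eqref{eq:gap}. Note also that $|f'|\le1$.

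Start from $x_0=v_0=0$, and divide time into consecutive blocks of lengths $N_i=2^{i^2}$, $i\ge1$. On block $i$, take $\alpha_k=i^{-1/2}$, and either $\mu_k=1$ or $\mu_k=i^{-1/4}$. The second choice satisfies \eqref{eq:vanishing} with $\mu_{k-1}-\mu_k=o(\alpha_k\mu_k)$. If the block ends at time $n$ and $1\le j\le N_i$, let $\xi_{n-j+1}$ take the values $\pm2j$ with probability $1/(8j^2)$ each, and be zero otherwise.

Fix a block, with parameters $\alpha,\mu$. For vSGD, put $X_k=x_k$ and $h=\alpha$. For \eqref{eq:msgd}, put $X_k=x_k+(1/\mu-\alpha)v_k$ and $h=\alpha/\mu$. In each case, throughout the block,
\[
X_k=X_{k-1}+h(\xi_k-g_k),\qquad |g_k|\le1,
\]
where $g_k$ is the exact gradient used at step $k$. Let $A_j$ be the event that the last nonzero noise in the block occurs at time $n-j+1$. These events are disjoint, and
\[
\mathbb P(A_j)\ge\frac1{4j^2}\Big(1-\sum_{l\ge1}\frac1{4l^2}\Big)\ge\frac1{8j^2}.
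\]
On $A_j$, we have $|X_n|\ge|X_{n-j}+h\xi_{n-j+1}|-hj$. Given $A_j$ and $\F_{n-j}$, the two signs of $\xi_{n-j+1}$ are equally likely. Hence $\E[\,|X_n|\mid A_j]\ge hj$, and
\[
\E|X_n|\ge\frac h8\sum_{j\le N_i}\frac1j\ge\frac{\log2}{8}\,i^{3/2}.
\]
For \eqref{eq:msgd}, we have $\E|v_k|\le(1-\alpha_k\mu_k)\E|v_{k-1}|+2\alpha_k$. Since $\mu_k$ is nonincreasing, induction gives $\E|v_k|\le2/\mu_k$. So $\E|X_n-x_n|\le2i^{1/2}$. As $f(x)\ge|x|-1$, it follows that $\E f(x_n)\to\infty$ along the block ends.
\end{proof}

\begin{remark}
The argument for (c) in \cite{XY} passes from $\E\|\nabla f(x_k)\|^2\to0$ along a subsequence to $\E f(x_k)\to f^*$ along that subsequence. Condition \eqref{eq:gap} justifies this step only for convergence in probability, since it does not control rare large values of $f(x_k)$. Lemma \ref{lem:main}(c) supplies that control.
\end{remark}

\section{Convergence of Average SGD}\label{sec:a}

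Let $\bar x_n=t_n^{-1}\sum_{k=1}^n\alpha_kx_{k-1}$ be the time average of vSGD. The remaining result, \cite[Theorem 7]{XY}, is now immediate and does not need \eqref{eq:six}.

\begin{theorem}
If $f$ is convex, then $\E f(\bar x_n)\to f^*$.
\end{theorem}

\begin{proof}
By Jensen's inequality and Lemma \ref{lem:convex}, $0\le\E f(\bar x_n)\le t_n^{-1}\sum_{k=1}^n\alpha_ke_{k-1}\to0$.
\end{proof}

\section{Conclusion}

In the coordinates $(x+\eps v,v)$, mSGD and NaSGD satisfy the same descent condition as vSGD, so one lemma proves the convergence theorem for all three. Together with one inequality for convex functions, this gives all seven theorems of \cite{XY} for the finite-sum sampling problem. For abstract noise with two moments, all the conclusions remain true except (c). That part fails in general and holds under \eqref{eq:six}. We have not determined the weakest moment condition for it.

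\end{document}
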